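# Tight Limits on Threading the Needle: Robust Shapley Value Functions from an Estimated Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeh, Lee, Liu and Ravikumar (2022) made Shapley explanations robust to off-manifold manipulation by multiplying the model by the joint data density. Their value function is cheap, but it explains this product and can give credit to independent features that the model never reads. We determine how robust a value function can be if it must explain the model itself and give little credit to such features. Suppose there are $d$ features and the density is estimated everywhere to within a factor $e^{\pm\eta}$. With polynomially many density evaluations, the best strong robustness constant is $\exp(\tilde\Theta(\eta d^{3/2}))$ for deterministic value functions and $\exp(\tilde\Theta(\eta d))$ for randomized ones, up to polynomial factors and a natural normalization. With $2^d$ evaluations it is polynomial in $d$. So a density that is correct to 1% everywhere contains enough information for a robust and faithful explanation, but no method of polynomial cost can extract it. The lower bounds allow nonlinear value functions with full knowledge of the model. The matching polynomial-cost value functions are linear and evaluate the model at most $d+1$ times.

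## 1 Introduction

A Shapley explanation starts from a value function, which turns a model and a test point into a cooperative game over the features (Lundberg and Lee, 2017; Sundararajan and Najmi, 2020). Off-manifold value functions replace absent features by baseline values. They are easy to compute, but an adversary can control them by editing the model where there is no data (Slack et al., 2020). On-manifold value functions condition on the present features, which requires conditional distributions that are rarely available.

Yeh et al. (2022) proposed a way between the two. They introduced strong $T$-robustness, which limits the effect of edits in low density regions, and showed that the *joint* density suffices to achieve it. Their Joint Baseline Shapley value (JBshap) evaluates an estimated density once per coalition. Its drawback is that it explains the product of model and density. Taufiq et al. (2023) give an example in which its random-baseline version assigns all credit to an unused, independent feature.

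Can this drawback be removed while keeping both the robustness and the low cost? We ask only for a property on which the off-manifold and on-manifold views agree: a group of features that is unused by the model, and independent of the remaining features, should get no credit. For our lower bounds we even let it take a tenth of the credit.

The answer depends on the error $\eta$ of the estimated log-density. We measure robustness by the *overhead* $\tau$, the constant $T$ normalized by the density at the test point and baseline. The table gives the optimal $\ln\tau$, up to an additive $O(\log d)$.

| Value function | Lower bound | Upper bound |
|---|---|---|
| Deterministic, polynomial cost | $\Omega(\eta d^{3/2}/\log^{3/2}d)$ | $O(\eta d^{3/2}\log^{1/2}d)$ |
| Randomized, polynomial cost | $\Omega(\eta d/\log d)$ | $O(\eta d\log^2 d)$ |
| Deterministic, cost $2^d$ | $0$ | $O(\log d)$ |

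With an exact density, then, the drawback can be removed at polynomial cost and overhead $O(d)$. Polynomial overhead remains possible up to error about $d^{-3/2}$ without randomness and about $d^{-1}$ with it, and no further.

## 2 Related Work

Chen et al. (2020) discuss the tension between faithfulness to the model and to the data. Miroshnikov et al. (2021) and Lin et al. (2023) analyze the stability of the standard value functions under model perturbations, and the former restore stability given a partition of the features into independent groups. The closest follow-up to Yeh et al. is ManifoldShap (Taufiq et al., 2023). It is strongly robust but can still credit unused independent features (Sec. 3.2). These works study particular value functions. We know of no earlier lower bound on the robustness of all value functions of a given cost in density evaluations.

Independent groups correspond to additive decompositions of the log-density. Bogdanov and Wang (2020) learn such decompositions under a product measure, using the four-point test that we call the defect. Their average-case guarantees do not control the density at the specific points that an explanation uses. For learning an additive set function from a perturbed oracle, the error is amplified by $\tilde\Theta(\sqrt d)$, with or without randomness (Chierichetti et al., 2015; Feige et al., 2017). In our problem randomness changes the exponent.

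Several of our tools are known. Hiding a random cut behind a symmetric function comes from submodular optimization (Feige et al., 2011; Svitkina and Fleischer, 2011; Hassidim and Singer, 2017). It gives our exponent $1$, and the exponent $3/2$ needs a further step. Our deterministic algorithm combines the extension of Lovász (1983) with matrix multiplicative weights (Arora and Kale, 2007), in the style of the cut-matching game (Khandekar et al., 2009). Our randomized algorithm uses the fact that even a slowly mixing Markov chain quickly becomes locally stationary (Balasubramanian et al., 2022; Liu et al., 2024).

## 3 Value Functions with an Estimated Density

### 3.1 Problem Definition

Let $f$ be a real-valued model on a product of $d\ge2$ feature spaces, and let $p>0$ be the data density. We are given an explicand $x$ and a baseline $x'$. For $S\subseteq[d]$, write $z_S=(x_S;x'_{\bar S})$.

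The density is available through an estimate $\hat p$, which may be unnormalized. We assume that $\hat p$ is **$\eta$-accurate**, where $0<\eta\le1$. That is, for some constant $Z>0$,
$$|\ln\hat p(z)-\ln (Zp(z))|\le\eta\quad\text{for all }z.$$
Put $\ell(S)=\ln\hat p(z_S)$, and let $L\ge1$ be an upper bound on $\max\ell-\min\ell$. Asymptotic statements take $L$ polynomial in $d$, which means that these density values span polynomially many binary digits.

A value function of **cost $Q$** computes each value $v_f(S)$ from at most $Q$ adaptively chosen evaluations of $\hat p$. It knows $x,x',\eta,L$, has unrestricted access to $f$, and may be nonlinear in $f$. For example, JBshap is $v_f(S)=f(z_S)\hat p(z_S)$ and has cost 1.

### 3.2 Axioms

Call $B\subseteq[d]$ an **independent group** if $p(z)=p_1(z_B)p_2(z_{\bar B})$ for some $p_1,p_2$. The following axioms are required for every admissible $(p,\hat p,x,x')$.

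1. **Efficiency (Eff.)**: $v_f([d])-v_f(\emptyset)=f(x)-f(x')$.

2. **Dummy Group (Dum.)**: If $B$ is an independent group and $f$ does not depend on $z_B$, then $v_f(S\cup i)=v_f(S)$ for all $S$ and all $i\in B$.

3. **Weak Dummy Group (W-Dum.)**: For such $B$ and $f$, along every ordering of the features, the absolute marginal contributions of the members of $B$ sum to at most $\frac1{10}|f(x)-f(x')|$.

4. **Strong Robustness with overhead $\tau$ (Rob.)**: For all $f_1,f_2,S$,
$$|v_{f_1}(S)-v_{f_2}(S)|\le\frac{\tau}{\min\{p(x),p(x')\}}\;\sup_z|f_1(z)-f_2(z)|\,p(z).$$

(Rob.) is the inequality of Yeh et al. with $T=\tau/\min\{p(x),p(x')\}$. This normalization is the natural one: when $x\ne x'$, editing $f$ at one of the two points shows that (Eff.) forces $\tau\ge1/2$.

A **randomized** value function also receives a seed, shared by all $f$ and $S$, which may include $Q$ independent samples from $p$. It must satisfy (Eff.) and (Rob.) for every seed, and the dummy axiom with probability at least $9/10$.

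The baseline, marginal and conditional value functions all satisfy (Dum.). JBshap fails it already for constant $f$. ManifoldShap fails it too. Take two independent Bernoulli$(1/3)$ features, density threshold $1/6$, $f(z)=z_1$ and $x=(0,1)$. It then gives $v(\emptyset)=1/4$ and $v(\{2\})=0$.

## 4 Limits of Cheap Value Functions

**Theorem 1.** *Let $d$ be a multiple of 3, $L\ge d^{3/2}$, $Q\ge1$ and $r=\ln(200(d+1)Q)$. Suppose that a value function of cost $Q$ satisfies (Eff.), (W-Dum.) and (Rob.).*

*(a) If it is randomized, then* $\displaystyle\tau\ge\frac1{3d}\exp\Big(\frac{\eta}{6}\cdot\frac dr\Big).$

*(b) If it is deterministic, then* $\displaystyle\tau\ge\frac1{3d}\exp\Big(\frac{\eta}{40}\Big(\frac dr\Big)^{3/2}\Big).$

All proofs are in the Appendix. To see the scale, take $d=224\cdot224\cdot3$, $\eta=0.01$ and a million density evaluations per coalition. Part (b) gives $\tau>10^{30}$.

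The proof is an attack. A classifier ignores an independent group of $d/3$ features. The adversary edits it only where the density is exponentially small, and the group then receives a third of the credit. Both $x$ and $x'$ have maximal density. In particular, on these instances (Eff.) is a rescaling of the density-weighted efficiency axiom of Yeh et al.

The exact dummy axiom has a price even at unlimited cost. The next bound uses it only for a single feature on which neither $f$ nor $p$ depends, which is the form stated by Yeh et al.

**Proposition 1.** *Let $L\ge d$. A deterministic value function of any cost that satisfies (Eff.), (Dum.) and (Rob.) has $\tau\ge\frac1{2d}e^{\eta(d-2)/4}$.*

## 5 New Value Functions That Attain the Limits

### 5.1 Chain Value Functions

We move from $x'$ to $x$ through points of high density, changing dependent features together. A **chain** is a sequence $\emptyset=C_0\subsetneq\dots\subsetneq C_k=[d]$, with **steps** $P_j=C_j\setminus C_{j-1}$. Its **depth** is
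$$\min\{\ell(\emptyset),\ell([d])\}-\min_j\ell(C_j).$$
A step is **pure** if it lies inside $B$ or inside $\bar B$ for every independent group $B$.

**Definition 1 (ChainShap).** For a chain chosen without reference to $f$, let
$$v_f(S)=f(x')+\sum_{j=1}^k\frac{|S\cap P_j|}{|P_j|}\big(f(z_{C_j})-f(z_{C_{j-1}})\big).$$

This game is additive. Its Shapley values divide each increment equally within its step, so they need at most $d+1$ model evaluations.

**Lemma 1.** *ChainShap is linear in $f$ and satisfies (Eff.). If the depth is at most $\Lambda$, it satisfies (Rob.) with $\tau=(d+1)e^{\Lambda+2\eta}$. If all steps are pure, it satisfies (Dum.).*

The task is therefore to find a shallow chain with pure steps, although $\hat p$ does not determine the independent groups.

**Theorem 2.** *Let $d^{-2}\le\eta\le1$. There are ChainShap value functions of cost $\mathrm{poly}(d,L)$ that satisfy (Eff.), (Dum.) and (Rob.):*

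*(a) a randomized one, using no samples from $p$, with $\tau=(d+1)\exp\big(O(\eta d\ln d\,\ln(dL))\big)$;*

*(b) a deterministic one with $\tau=(d+1)\exp\big(2\eta+8\eta d^{3/2}\sqrt{1+\ln d}\big)$.*

An exact density is $d^{-2}$-accurate, so (b) gives it overhead $O(d)$. Both algorithms use polynomially many arithmetic operations, eigendecompositions and linear programs.

The idea behind (a) is to give each feature a position on a circle and to average the log-density over all half-circles. Rotating an independent group leaves the true average unchanged, and changes the estimated average by only $O(\eta)$. A Metropolis walk therefore lets the groups drift apart without having to identify them.

**Remark (set relevance).** ChainShap does not satisfy the set relevance axiom of Yeh et al., under which $v_f(S)$ depends on $f$ only through $f(x_S;\cdot)$. That axiom has to be dropped. Following their uniqueness proof, take a product density and apply (Dum.) and (Eff.) to the model $z\mapsto f(x_S;z_{\bar S})$. Set relevance then forces $v_f([d])-v_f(S)=f(x)-f(z_S)$. The overhead can thus be $e^{L/2}/2$ even for $d=2$ and an exact density. We also do not impose their symmetry axiom.

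### 5.2 Unlimited Density Evaluations

The obstruction in Theorem 1 is computational.

**Theorem 3.** *There is a deterministic, nonlinear value function of cost $2^d$ that satisfies (Eff.), (W-Dum.) and (Rob.) with $\tau=O(d^{2+40\eta}\ln d)$.*

Substituting into Theorems 1–3 gives the following thresholds.

**Corollary 1.** *Require (Eff.), (W-Dum.) and overhead polynomial in $d$, with $d^{3/2}\le L\le\mathrm{poly}(d)$.*

1. *Randomized value functions of polynomial cost exist for $\eta=O(1/(d\log d))$, and do not exist for $\eta=\omega(d^{-1}\log^2d)$.*
2. *Deterministic ones exist for $\eta=O(d^{-3/2}\log^{1/2}d)$, and do not exist for $\eta=\omega(d^{-3/2}\log^{5/2}d)$.*
3. *For constant $\eta$, cost $2^d$ suffices and cost $2^{\Omega(d/\log d)}$ is necessary.*

## 6 Conclusion

An estimated joint density supports cheap, robust and faithful explanations only if its relative error vanishes with the dimension. We determined the required rate up to logarithmic factors. Like strong $T$-robustness itself, the results are worst-case over explicands, and we leave open the rates for an explicand drawn from $p$. Our algorithms establish tightness and are not tuned for practice. On data with no nontrivial independent group, our axioms also say little about how credit should be divided.

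## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Setup.** Work on $[0,1]^d$, with $x=(1,\dots,1)$ and $x'=(0,\dots,0)$. Let $\kappa=1/(100dQ)$. All models and densities depend on $z$ only through $S=\{i:z_i>1-\kappa\}$, so we treat them as set functions.

For $B\subseteq[d]$ of size $d/3$, write $A=\bar B$, $a=|S\cap A|$ and $b=|S\cap B|$. For a parameter $\theta>0$, define
$$h(S)=\theta|S|(d-|S|),\qquad h_B(S)=\theta a\big(d-\tfrac32a\big)+\theta b(d-3b),\qquad\Delta(S)=2b-a.$$
Both terms of $h_B$ are nonnegative and vanish at $\emptyset$ and $[d]$. Expanding gives
$$h=h_B+\tfrac\theta2\Delta^2.\tag{1}$$

We use densities
$$p\propto\exp\big(-h_B(S)-c(S\cap A)\big),\qquad 0\le c\le\theta d^2/4,\quad c(\emptyset)=c(A)=0.\tag{2}$$
For these, $B$ is an independent group and $p(x)=p(x')=\max p$. Every estimate below has logarithmic range at most $\theta d^2/2\le d^{3/2}$.

**The attack.** Let $f=\mathbb 1[|S|>d/2]$ and $g=\mathbb 1[a>d/3]$. The model $g$ ignores $B$. Since $0\le b\le d/3$, the two models differ only when $d/6\le a\le d/2$. There $h_B\ge\theta d^2/8$, so
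$$\sup|f-g|\,p\le e^{-\theta d^2/8}p(x).$$

Let $\phi_i=v_f([i])-v_f([i-1])$ and $\phi(B)=\sum_{i\in B}\phi_i$. Computing $\phi$ takes at most $N=(d+1)Q$ queries, and $\phi([d])=1$ by (Eff.).

Suppose that, under a density (2), we have $\phi(B)\ge1/3$ and (W-Dum.) holds. The corresponding sum for $g$ is at most $1/10$. Applying (Rob.) to its $d/3$ differences gives
$$\frac13-\frac1{10}\le\frac{2d}3\,\tau e^{-\theta d^2/8},\qquad\text{hence}\qquad\tau\ge\frac{e^{\theta d^2/8}}{3d}.\tag{3}$$
It remains to arrange this situation with $\theta$ as large as possible.

Call $S$ *balanced* if $|\Delta(S)|\le\omega:=\sqrt{3dr/2}$. For fixed $S$ and uniformly random $B$, Hoeffding's inequality for sampling without replacement gives $\Pr[|b-|S|/3|\ge t]\le2e^{-6t^2/d}$. Since $\Delta=3b-|S|$,
$$\Pr[S\text{ is not balanced}]\le2e^{-r}=\frac1{100N}.\tag{4}$$

**Part (a).** Take $\theta=4\eta/(3dr)$ and $c=0$. Let $\hat p=e^{-h}$ on balanced sets and $\hat p=e^{-h_B}$ elsewhere. By (1), the error is at most $\theta\omega^2/2=\eta$.

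Consider a reference run with the estimate $e^{-h}$ and with samples uniform on $[0,1-\kappa]^d$. This is a legitimate run for the density proportional to $e^{-h}$. Draw $B$ uniformly and independently of it.

We may draw $B$ as a random part of a random partition into three equal parts. Hence $\phi(B)\ge1/3$ with probability at least $1/3$. By (4), all queried sets are balanced with probability at least $0.99$.

The density (2) is constant and maximal on $[0,1-\kappa]^d$, so this cube has probability at least $1-\kappa d$. The true samples can therefore be coupled to equal the reference samples with probability at least $0.99$.

When the samples agree and all queries are balanced, the true run equals the reference run. So for some fixed $B$, the true run has $\phi(B)\ge1/3$ with probability above $0.3$. Since (W-Dum.) fails with probability at most $0.1$, some seed satisfies both. Now (3) applies, with $\theta d^2/8=\eta d/(6r)$.

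**Part (b).** Take $\theta=\eta/(5r^{3/2}d^{1/2})$. The term $\frac\theta2\Delta^2$ may now be much larger than $\eta$, even on balanced sets. We absorb it into the factor of $p$ on $A$.

Run the value function with the estimate $e^{-h}$. Let $\mathcal Q$ consist of the queried sets together with $\emptyset$ and $[d]$, so that $|\mathcal Q|\le2N$. Call $B$ *good* if

1. every set in $\mathcal Q$ is balanced, and
2. any $S,S'\in\mathcal Q$ with $S\triangle S'\subseteq B$ satisfy $|S\triangle S'|\le2r$.

The sets $\emptyset$ and $[d]$ are always balanced. A fixed set of size $s$ lies in a random $B$ with probability at most $3^{-s}$. So $B$ fails to be good with probability at most $0.01+2N^2e^{-2r}<0.02$. Hence $[d]$ has a partition into three good sets. Fix a part $B$ with $\phi(B)\ge1/3$.

For each trace $U=S\cap A$ with $S\in\mathcal Q$, choose a representative $S_U\in\mathcal Q$ having that trace. Take $S_\emptyset=\emptyset$ and $S_A=[d]$. Put $c(U)=\frac\theta2\Delta(S_U)^2$, and put $c=0$ on all other subsets of $A$. By (1), $c$ meets the conditions in (2).

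Let $S\in\mathcal Q$ have trace $U$. Then $S\triangle S_U\subseteq B$, so $|\Delta(S)-\Delta(S_U)|\le4r$. Therefore
$$|h(S)-h_B(S)-c(U)|=\tfrac\theta2\,|\Delta(S)^2-\Delta(S_U)^2|\le4\theta r\omega\le\eta.$$

Let $\hat p=e^{-h}$ on $\mathcal Q$ and $\hat p=e^{-h_B-c}$ elsewhere. This estimate is $\eta$-accurate for (2) and produces the same $\phi$. Now (3) applies, with $\theta d^2/8=\frac\eta{40}(d/r)^{3/2}$. ∎

### A.2 Proof of Proposition 1

Work on $\{0,1\}^d$ with $f,h,\phi$ as above. Take $\theta=\eta/d$ and $\hat p=e^{-h}$. Some feature $i$ has $\phi_i\ge1/d$.

Put $s=|S\setminus i|$ and $h_i=\theta s(d-1-s)$. Then $0\le h-h_i\le\eta$. So $\hat p$ is $\eta$-accurate for $p\propto e^{-h_i}$, which does not depend on feature $i$ and is maximal at $x$ and $x'$.

The model $g=\mathbb 1[s>d/2]$ ignores $i$. It differs from $f$ only when $s=\lfloor d/2\rfloor$, where $h_i\ge\eta(d-2)/4$. By (Dum.) and (Rob.), $1/d\le2\tau e^{-\eta(d-2)/4}$. ∎

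### A.3 Proof of Lemma 1

Linearity and (Eff.) are immediate. Put $w_0=1$, $w_{k+1}=0$, and $w_j=|S\cap P_j|/|P_j|$ otherwise. Then
$$v_f(S)=\sum_{j=0}^k(w_j-w_{j+1})f(z_{C_j}).$$
There are at most $d+1$ coefficients, each in $[-1,1]$. Also $p(z_{C_j})\ge e^{-\Lambda-2\eta}\min\{p(x),p(x')\}$. This gives (Rob.).

If $f$ ignores an independent group $B$, a pure step that meets $B$ lies inside $B$, and its increment is zero. This gives (Dum.). ∎

### A.4 Proof of Theorem 2

Both algorithms start from the chain $\emptyset\subset[d]$ and repeatedly split steps. Consider a step from $C$ to $C\cup P$, with $n=|P|\ge2$. The **defect** of $U\subseteq P$ is
$$D(U)=\ell(C)+\ell(C\cup P)-\ell(C\cup U)-\ell(C\cup(P\setminus U)).$$
We have $D(\emptyset)=D(P)=0$ and $|D(U)-D(U')|\le2L$.

To *split* the step at a nonempty proper subset $U$, insert whichever of $C\cup U$ and $C\cup(P\setminus U)$ has the larger $\ell$. The inserted set has
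$$\ell\ge\min\{\ell(C),\ell(C\cup P)\}-D(U)/2.\tag{5}$$

Let $D^*$ be the defect computed from $\ln(Zp)$. Then $|D-D^*|\le4\eta$. For every independent group $B$, the factorization of $p$ gives
$$D^*(U)=D^*(U\cap B)+D^*(U\setminus B),\qquad D^*(P\cap B)=0.\tag{6}$$

Call $i,j$ a *cross pair* if some independent group contains exactly one of them. A step is pure exactly when it contains no cross pair.

We begin with the randomized splitting procedure.

**Lemma 2.** *Let $m$ be the least even integer with $m\ge2dL/\eta$, and let $\Lambda_0=20\eta d\ln m$. At expected cost $\mathrm{poly}(d,L)$, one can sample $U\subseteq P$ such that $\mathbb E D(U)\le\Lambda_0$ and each cross pair in $P$ is separated with probability at least $1/4$.*

*Proof.* For $y\in\mathbb Z_m^P$ and $s\in\mathbb Z_m$, define
$$U_s(y)=\{i:\ y_i-s\in\{0,\dots,m/2-1\}\},\qquad V(y)=\frac1m\sum_sD(U_s(y)).$$
Let $\pi(y)=e^{-V(y)/(20\eta)}/\mathcal Z$ be the corresponding probability distribution.

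Run the continuous-time walk that jumps from $y$ to each neighbor $y'=y\pm e_i$ at rate $\min\{1,\pi(y')/\pi(y)\}$. It is reversible for $\pi$. Start it at a uniformly random constant vector, and stop it at a uniformly random time in $[0,t_*]$, where
$$K_0=d\ln m+L/\eta,\qquad t_*=13d^2m^2K_0.$$
Output $U_0(y)$. Simulating the walk takes at most $2dt_*$ proposals in expectation, each costing $O(m)$ queries. Let $\mu_t$ be the law at time $t$, and let $\mu$ be its average over $[0,t_*]$.

*The defect is small.* Writing $H$ for entropy,
$$\mathrm{KL}(\mu_t\|\pi)=\frac{\mathbb E_{\mu_t}V}{20\eta}-H(\mu_t)+\ln\mathcal Z.$$
This is nonincreasing in $t$. Also $V=0$ on constant vectors, and $0\le H\le d\ln m$. Hence $\mathbb E_{\mu_t}V\le\Lambda_0$. The law $\mu$ is invariant under rotating all coordinates together, so $\mathbb E D(U_0)=\mathbb E_\mu V\le\Lambda_0$.

*The walk is locally stationary.* For a function $\xi\ge0$, set
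$$\mathcal E(\xi)=\sum_{\text{edges }\{y,y'\}}\min\{\pi(y),\pi(y')\}\Big(\sqrt{\xi(y)}-\sqrt{\xi(y')}\Big)^2.$$
Differentiating the divergence and using $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives
$$-\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t\|\pi)\ge4\,\mathcal E(\mu_t/\pi).$$
The initial divergence is at most $\ln\mathcal Z\le K_0$, and $\mathcal E$ is convex. So $\xi=\mu/\pi$ satisfies $\mathcal E(\xi)\le K_0/(4t_*)$.

*Cross pairs are separated.* Let $B$ be an independent group containing exactly one of $i,j\in P$, and put $R=P\cap B$. The half-turn $\sigma y=y+\frac m2\mathbf 1_R$ satisfies $U_0(\sigma y)=U_0(y)\triangle R$.

Join $y$ to $\sigma y$ by cycling through $R$ in a fixed order, adding 1 to one coordinate at a time. This path has $M\le dm/2$ edges.

By (6), the version of $V$ defined from $D^*$ is invariant under adding multiples of $\mathbf 1_R$. So such additions change $V$ by at most $8\eta$. A single move changes two of the sets $U_s$, and hence changes $V$ by at most $4L/m\le2\eta/d$. Every point of the path is within $d$ moves of some $y+s\mathbf 1_R$. Along the path, therefore, $V$ stays within $10\eta$ of $V(y)$, and $\pi$ stays within a factor 2 of $\pi(y)$.

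For each $k$, the map from $y$ to the $k$-th edge of its path is injective. By Cauchy–Schwarz,
$$\sum_y\pi(y)\Big(\sqrt{\xi(y)}-\sqrt{\xi(\sigma y)}\Big)^2\le2M^2\mathcal E(\xi)\le\frac1{100}.$$

Let $G$ be the set of $y$ for which $U_0(y)$ does not separate $i$ and $j$, and let $q=1-\mu(G)$. The map $\sigma$ is a bijection from $G$ to its complement. The triangle inequality in $L^2(G,\pi)$ gives
$$\sqrt{1-q}\le\Big(\sum_{y\in G}\pi(y)\xi(\sigma y)\Big)^{1/2}+\frac1{10}\le\sqrt{2q}+\frac1{10}.$$
This fails for $q\le1/4$. ∎

**Final proof of Theorem 2(a).** Put
$$J=\lceil8\ln(100d^2)\rceil,\qquad\rho=\frac{\Lambda_0}{2L},\qquad K_1=\lceil\rho^{-1}\ln(200dJ)\rceil.$$
Give the initial step age 0. While some step of size at least 2 has age below $J$, draw $K_1$ independent sets for it from Lemma 2, and proceed as follows.

- *Free round.* If one of them has negative defect, split there. Both parts keep the age.
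- *Paid round.* Otherwise, increase the age by one and draw a fresh $U$. If $U$ is a nonempty proper subset with $D(U)\le16\Lambda_0$, split there. Both parts inherit the new age.

There are at most $d$ free rounds and $dJ$ paid rounds. By (5), both ends of a step of age $a$ lie at most $8a\Lambda_0$ below $\min\{\ell(\emptyset),\ell([d])\}$. So the depth never exceeds $8J\Lambda_0=O(\eta d\ln d\,\ln(dL))$.

Call a step *exceptional* if $\Pr[D(U)<0]>\rho$. The probability that any paid round occurs on an exceptional step is at most $2dJe^{-\rho K_1}\le0.01$.

On any other step, $\mathbb E\max\{D(U),0\}\le\Lambda_0+2L\rho=2\Lambda_0$, so $\Pr[D(U)>16\Lambda_0]\le1/8$. Conditionally on the past, a paid round on such a step separates a given cross pair in it with probability at least $1/4-1/8$.

A pair that is never separated goes through $J$ paid rounds. So all final steps are pure except with probability $0.01+d^2(7/8)^J\le0.02$.

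To bound the worst-case cost, stop and return the current chain at 100 times the bound on the expected cost. This adds at most $0.01$ to the failure probability. Lemma 1 completes the proof. ∎

We now turn to the deterministic splitting procedure.

**Lemma 3.** *Let $\gamma=16\eta\sqrt{d(1+\ln d)}$. At cost $\mathrm{poly}(d,L)$, one can deterministically either find a nonempty proper subset $U\subset P$ with $D(U)\le\gamma\min\{|U|,n-|U|\}$, or certify that $P$ is pure.*

*Proof.* Let $W=\{y\in\mathbb R^P:\sum_iy_i=0\}$.

*One sweep.* Given $y\in W$, order $P$ so that $y_{i_1}\ge\dots\ge y_{i_n}$, and put $U_j=\{i_1,\dots,i_j\}$. If some $U_j$ with $0<j<n$ meets the required bound, return it. Otherwise record the vector $\psi$ with $\psi_{i_j}=D(U_j)-D(U_{j-1})$.

Then $\psi\in W$ and $\|\psi\|_2^2\le4L^2d$. Let $c$ be a median of $y$. Summation by parts gives
$$\langle\psi,y\rangle\ge\gamma\sum_{j=1}^{n-1}\min\{j,n-j\}(y_{i_j}-y_{i_{j+1}})=\gamma\|y-c\mathbf 1\|_1\ge\frac\gamma2\|y\|_1.\tag{7}$$
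The last step uses $n|c|\le\|y-c\mathbf 1\|_1$, which holds because $y\in W$.

Suppose that $P$ is not pure. Then some independent group meets $P$ in a set $R$ with $1\le|R|\le n/2$. With $D^*$ in place of $D$, the sum $\sum_{i\in R}\psi_i$ telescopes to zero by (6). Each $\psi_i$ involves four values of $\ell$, so $|\sum_{i\in R}\psi_i|\le4\eta|R|$.

The vector $\mathbf 1_R-\frac{|R|}n\mathbf 1\in W$ has squared norm at least $|R|/2$. Its normalization $u$ therefore satisfies, for every recorded $\psi$,
$$\langle\psi,u\rangle^2\le32\eta^2|R|\le16\eta^2d.\tag{8}$$

*Choosing the sweeps.* Put $\beta=1/(4L^2d)$. After recording $\psi_1,\dots,\psi_t$, form the following operator on $W$:
$$X_t=\exp\Big(-\beta\sum_{s\le t}\psi_s\psi_s^\top\Big).$$
Let its eigenvalues be $\lambda_1\ge\dots\ge\lambda_{n-1}$, and choose $k$ maximizing $k\lambda_k$. Then $\operatorname{tr}X_t\le(1+\ln d)\,k\lambda_k$.

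Let $F$ be the span of the top $k$ eigenvectors, and sweep a vertex $y$ of the polytope $F\cap[-1,1]^P$. At least $k$ coordinates of $y$ equal $\pm1$. So $\|y\|_1\ge k$, and also $\|y\|_2^2\le\|y\|_1$. If the sweep records $\psi$, then (7) gives
$$\psi^\top X_t\psi\ge\lambda_k\frac{\langle\psi,y\rangle^2}{\|y\|_2^2}\ge\frac{\gamma^2k\lambda_k}4\ge64\eta^2d\,\operatorname{tr}X_t.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$. Since $\beta\|\psi\|_2^2\le1$, we also have $e^{-\beta\psi\psi^\top}\preceq I-\frac\beta2\psi\psi^\top$. Together these give $\operatorname{tr}X_{t+1}\le e^{-32\beta\eta^2d}\operatorname{tr}X_t$.

If $P$ is not pure and $K$ vectors have been recorded, then (8) and Jensen's inequality give
$$e^{-16K\beta\eta^2d}\le u^\top X_Ku\le\operatorname{tr}X_K<d\,e^{-32K\beta\eta^2d}.$$
Hence $K<L^2\ln d/(4\eta^2)$. Recording at least that many vectors certifies that $P$ is pure. ∎

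**Final proof of Theorem 2(b).** Apply Lemma 3 until every step is a singleton or is certified pure. This takes at most $2d$ calls.

We claim that fully refining a step of size $n$ inserts only sets at most $\gamma n/2$ below its lower end. Suppose the first split has a smaller part of size $s$. By (5) it loses at most $\gamma s/2$. Both parts have size at most $n-s$, so the claim follows by induction. The depth is thus at most $\gamma d/2$, and Lemma 1 applies. ∎

### A.5 Proof of Theorem 3

Query $\ell$ on all $2^d$ sets. Let $\mathcal B$ be the family of sets $B$ for which $\ell$ is uniformly within $\eta$ of some function $\ell_1(S\cap B)+\ell_2(S\setminus B)$. It contains every independent group. Put $k=\lceil20\ln d\rceil$ and
$$\mathcal H=\{S:\ \ell(S)\ge\min\{\ell(\emptyset),\ell([d])\}-2\eta k\}.$$
For a model $f$, let $F=|f(x)-f(x')|$ and
$$\rho_B=\max\{|f(z_S)-f(z_{S'})|:\ S,S'\in\mathcal H,\ S\triangle S'\subseteq B\}.$$

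**A covering bound.** Suppose $B_1,\dots,B_k\in\mathcal B$ cover $[d]$. Split $[d]$ at $B_1$, split the remainder at its intersection with $B_2$, and continue, skipping trivial splits. Each defect is at most $4\eta$, so by (5) the chain stays in $\mathcal H$. Its steps lie in distinct members of the cover. Hence $F\le\sum_j\rho_{B_j}$.

**Construction.** If $F=0$, set $v_f\equiv f(x')$. Otherwise put $t_B=\min\{1,k\rho_B/F\}$ for $B\in\mathcal B$. By the covering bound, no $k$ sets with $t_B<1$ cover $[d]$.

Consequently some probability vector $w$ on $[d]$ has $w(B)\le1/20$ whenever $t_B<1$. If not, we could repeatedly cover a twentieth of the uncovered features by such a set. We would finish within $k$ rounds, because $d(19/20)^k<1$.

Put $\beta=40d$, and let $w^f$ be the probability vector that minimizes
$$\Psi_t(w)=\frac1\beta\ln\sum_{B\in\mathcal B}e^{\beta(w(B)-t_B)}+\frac{\|w\|_2^2}{40}.$$
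The minimum is at most $\frac1{20}+\frac1{40}+\frac1{40}$. So $w^f(B)\le t_B+\frac1{10}$ for all $B\in\mathcal B$. Define
$$v_f(S)=f(x')+(f(x)-f(x'))\,w^f(S).$$
(Eff.) is immediate. If $f$ ignores an independent group $B$, then $t_B=0$, which gives (W-Dum.).

**Robustness.** Changing $t$ by $\delta$ in the maximum norm changes each coordinate of $\nabla\Psi_t$ by at most $\beta\delta$. Indeed, the derivative along this change is a covariance between an indicator and a variable bounded by $\beta\delta$. As $\Psi_t$ is $\frac1{20}$-strongly convex, the minimizer moves by at most $20\beta\sqrt d\,\delta$ in the Euclidean norm, and so by at most $800d^2\delta$ in the 1-norm.

Let $f$ and $\tilde f$ differ by at most $\varepsilon$ on $\{z_S:S\in\mathcal H\}$. If $F=0$ or $\tilde F=0$, then $|v_f-v_{\tilde f}|\le3\varepsilon$. Otherwise, since $Ft_B=\min\{F,k\rho_B\}$,
$$F|t_B-\tilde t_B|\le|Ft_B-\tilde F\tilde t_B|+|F-\tilde F|\le2(k+1)\varepsilon.$$
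Therefore
$$|v_f(S)-v_{\tilde f}(S)|\le3\varepsilon+F\|w^f-w^{\tilde f}\|_1\le\big(3+1600(k+1)d^2\big)\varepsilon.$$

Finally, $p(z_S)\ge e^{-2\eta(k+1)}\min\{p(x),p(x')\}$ for $S\in\mathcal H$. So (Rob.) holds with $\tau=O(d^{2+40\eta}\ln d)$. ∎
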